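\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}

\title{\bf Identification of Switched Autoregressive Systems\\ from Noisy Closed-Loop Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hojjatinia, Lagoa and Dabbene proved that the Veronese moment matrix of a switched autoregressive system can be recovered from noisy outputs when the trajectory does not depend on the noise. We extend this theorem to closed loop. Both the input and the hidden switching may react to the noisy measurements, by unknown, nonlinear and time-varying rules. Only the link that carries the measurements to the loop is known. When the link is a quantizer, we characterize the noise densities for which the matrix can be recovered. For Gaussian noise of unknown variance, an explicit estimator identifies $n$ subsystems from $N$ samples with error $O(h^{-2n}N^{-1/2})$, where $h$ is the resolution of the link. Some restriction on the link is necessary: if the loop reads the measurements exactly, persistently excited systems can be indistinguishable. At resolution $h$, the worst-case sample size is $h^{-4n+O(1)}$.
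\end{abstract}

\section{Introduction}

Switched models describe processes that move among a few linear regimes. Much work has gone into estimating them when the active regime is not observed \cite{paoletti}. The algebraic approach \cite{vidal,ma} eliminates the switching sequence by multiplying the equations of the subsystems together. The coefficients of the product then lie in the null space of a moment matrix $\M_N$ of the noise-free signals.

Hojjatinia, Lagoa and Dabbene \cite[Theorem 1]{hld} showed that $\M_N$ can be recovered almost surely under measurement noise of any size. Their method was carried over to process noise \cite{hld2}, Markov switching \cite{hl} and general feature maps \cite{rain}. In surface fitting the same correction is called adjusted least squares \cite{kmv,um}. There, Shklyar proved consistency for Gaussian noise of unknown variance (see \cite[Section 2.5]{um}), and Gonz\'alez-Sanz et al.\ \cite{gs} obtained the rate $N^{-1/2}$ for known covariance. Other work treats noise of unknown law \cite{gll} and optimization methods for switched errors-in-variables models \cite{ghar}. The consistency results known to us for hidden switching and noisy outputs require the noise-free signal to be deterministic or independent of the measurement noise.

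This requirement excludes feedback. Activity tracking, the application that motivates \cite{hld}, shows how easily it fails. If a device prompts its wearer whenever a noisy reading is low, then the noise in that reading affects the next input, and possibly the next regime. The estimator of \cite{hld} is then biased. Closed-loop identification is well studied for a single linear system \cite{fl,swps}. Hidden switching adds a difficulty: a change of mode that reacts to the noise can imitate a different subsystem.

In this paper the controller and the switching rule are arbitrary and unknown. They receive the measurements through a known link, such as a comparator, a quantizer, or a quantized linear filter. We prove three results.
\begin{itemize}
\item The conclusion of \cite[Theorem 1]{hld} holds in closed loop for every analytic noise density and every regular link. For quantizers we give a necessary and sufficient condition on the density. The condition always holds in open loop (Theorem~\ref{t1}).
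\item For Gaussian noise, the subsystems and the unknown variance are estimated at the rate $N^{-1/2}$, with a finite-sample bound that is uniform over the feedback rules. The data enter only through averages of matrices of fixed size (Theorem~\ref{t2}).
\item Identification can be impossible with an exact link, or with Laplace noise and a one-bit link. The exponent of the resolution in Theorem~\ref{t2} is optimal up to an additive constant (Theorem~\ref{t3}).
\end{itemize}

Several ingredients are borrowed. We use Stein's identity \cite{stein} with weights that vanish at a boundary, a standard device for truncated distributions \cite{hyv,fgs}. Eckles et al.\ \cite{eckles} weight independent observations on either side of a threshold so as to reproduce functions of a latent variable; this is the closest precedent for Algorithm~1. The smallest-root rule for the variance comes from \cite{kmv,um}, and a version of it is suggested without proof in \cite{hld}. The lower bounds use Le Cam's two-point method with moment matching.

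\subsection{Paper Organization}

Section~\ref{s2} describes the closed loop, and Section~\ref{s3} recalls the open-loop method. Section~\ref{s4} treats general noise densities. Section~\ref{s5} treats Gaussian noise of unknown variance. Section~\ref{s6} gives the lower bounds, and Section~\ref{s7} lists what remains open. The longer proofs are in the Appendix.

\subsection{Notation}

The two smallest eigenvalues of a symmetric matrix are $\lambda_1\le\lambda_2$, and $\|\cdot\|$ is the Euclidean or operator norm. The norm of a polynomial is that of its coefficient vector. A cube of radius $h$ is an open ball for $\|\cdot\|_\infty$. For a density $f$, an interval $C$ and a finite signed measure $\mu$, we write
\[
F_C(x)=\int_C f(y-x)\,dy,\qquad (f*\mu)(y)=\int f(y-x)\,\mu(dx).
\]
The positive constants $K$ and $\kappa$ may change from line to line. They depend only on the fixed parameters of the statement at hand. They never depend on $N$, on the confidence parameter $\delta$, on the resolution, or on the feedback rules.

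\section{Problem Statement}\label{s2}

\subsection{System Model}

A switched autoregressive (SAR) system with $n$ subsystems is given by
\begin{equation}\label{sar}
x_k=\theta_{\sigma(k)}^T\varphi_k,\qquad
\varphi_k=[x_{k-1},\dots,x_{k-n_a},u_{k-1},\dots,u_{k-n_c}]^T,\qquad k\ge1,
\end{equation}
where the mode $\sigma(k)\in\{1,\dots,n\}$ is hidden. Put $p=n_a\ge1$. We observe the inputs and $y_k=x_k+\eta_k$ for $k\ge1-p$. The loop receives the \emph{messages}
\[
z_k=Q_k(y_{1-p},\dots,y_k).
\]
The Borel maps $Q_k$, with values in a Euclidean space, are known and form the \emph{link}.

\begin{assumption}\label{ass}
The system, the noise and the feedback satisfy the following.
\begin{itemize}
\item[(A1)] The integers $n,n_a,n_c$ and a bound $B\ge\max_i\|\theta_i\|$ are known.
\item[(A2)] The $\eta_k$ are independent, with common density $f$.
\item[(A3)] There is a random element $\omega$, independent of the noise, such that $x_k$, $\sigma(k)$ and $u_{k-1}$ are measurable functions of $\omega$ and $(z_j)_{j\le k-1}$. These functions are unknown and may depend on $k$.
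\item[(A4)] The functions giving $x_k$ and $u_k$ are bounded in absolute value by a known $L$.
\end{itemize}
\end{assumption}

The element $\omega$ carries initial conditions, reference signals and randomization. Thus (A3) allows the input and the mode to depend on all past messages, inputs, modes and noise-free outputs. The open-loop setting of \cite{hld} is the case of constant maps $Q_k$.

Let $\by_k=(y_k,\dots,y_{k-p})$ be the current \emph{window}. Define $\bx_k$ and $\boldsymbol\eta_k$ likewise, and put $\bu_k=(u_{k-1},\dots,u_{k-n_c})$. For $\by=(y^{(0)},\dots,y^{(p)})$, let $\zeta_k(\by)$ be the messages $(z_{k-p},\dots,z_{k-1})$ that the link would send if $\by_k$ were replaced by $\by$, with earlier measurements unchanged. The function $\zeta_k$ is known from the data.

\begin{definition}
Time $k$ has \emph{margin} $h$ if $\zeta_k$ is almost everywhere (a.e.) constant on the cube of radius $h$ about $\by_k$. The link is \emph{regular}, in a given loop, if almost surely
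\[
\lim_{h\downarrow0}\ \limsup_{N\to\infty}\ \frac1N\,\#\{k\le N:\ k\text{ does not have margin }h\}=0 .
\]
\end{definition}

In open loop, or when the link has a delay of at least $p$ samples, every time has every margin. For the \emph{exact link} $z_k=y_k$, no time has any margin. Two families lie in between. A \emph{quantizer} sends the index of the cell containing $y_k$, in a fixed locally finite partition of $\R$ into intervals of positive length. A \emph{quantized linear filter} sends
\begin{equation}\label{filter}
z_k=\lfloor e_k/\Delta\rfloor,\qquad e_k=y_k+\sum_{j\ge1}g_{kj}\,y_{k-j}+d_k,\qquad |g_{kj}|\le G,
\end{equation}
with known $g_{kj}$ and $d_k$. This covers linear controllers with memory that act through an actuator of finite resolution. Lemma~\ref{lreg} shows that it is regular for every step $\Delta>0$.

\subsection{Problem Definition}

\begin{problem}
Under Assumption~\ref{ass}, estimate $\theta=(\theta_1,\dots,\theta_n)$ from the inputs and the noisy outputs up to time $N$. The error is
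\[
d(\hat\theta,\theta)=\min_{\pi}\max_i\|\hat\theta_{\pi(i)}-\theta_i\|,
\]
where $\pi$ ranges over permutations.
\end{problem}

\section{Open-Loop Case: A Review}\label{s3}

\subsection{Hybrid Decoupling Constraint}

Let $r_k=(x_k,\varphi_k)=(\bx_k,\bu_k)$, and let $\nu_n(r)$ list the monomials of degree $n$ in $r$. The form
\[
P_\theta(x,\varphi)=\prod_{i=1}^n(x-\theta_i^T\varphi)=c(\theta)^T\nu_n(x,\varphi)
\]
vanishes at every $r_k$ \cite{vidal}. Hence $c(\theta)$ is a null vector of
\[
\M_N=\frac1N\sum_{k=1}^NM_k,\qquad M_k=M(r_k),\qquad M(r)=\nu_n(r)\nu_n(r)^T.
\]
The entries of $M(r)$ are exactly the monomials of degree $2n$. The data are persistently exciting when $\lambda_2(\M_N)$ stays away from zero.

Given a symmetric matrix $\hat S$, take an eigenvector $\hat c$ for $\lambda_1(\hat S)$. Let $\Theta(\hat S)$ minimize, over $\theta'$ with $\max_i\|\theta'_i\|\le B$, the angle between the lines spanned by $c(\theta')$ and $\hat c$. The size of this problem does not depend on $N$.

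\begin{lemma}\label{lfac}
Let $S=\frac1N\sum_k\beta_kM_k$, with $\beta_k\in[0,1]$ and $\lambda_2(S)\ge\lambda>0$. Then $d(\Theta(\hat S),\theta)\le K\|\hat S-S\|$, where $K$ depends only on $n,n_a,n_c,B,L,\lambda$.
\end{lemma}

\noindent\textbf{Proof:} See Appendix.

\subsection{The Effect of Feedback}

The estimator of \cite{hld} replaces each power of an output in $M_k$ by an unbiased polynomial in the corresponding measurement. Theorem~1 of \cite{hld} states that the average of the resulting matrices differs from $\M_N$ by $o(1)$ almost surely. Its proof applies to all bounded deterministic signals, whether or not they obey \eqref{sar}.

A relay is enough to break this estimator. Take $n=1$, $u_k=\operatorname{sign}(y_k)$ and $\eta_k\sim\mathcal N(0,v_0)$. The entry $x_{k-1}u_{k-1}$ is replaced by $y_{k-1}u_{k-1}$. Given the past, the difference has mean $2v_0f(x_{k-1})$, which is bounded away from zero.

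\section{SAR System Identification in the Presence of Feedback}\label{s4}

\subsection{On the Law of a Window}

Let $\F_k$ be the $\sigma$-field generated by $\omega$ and $(y_j)_{j\le k}$. Write $E_k=E[\,\cdot\mid\F_{k-p-1}]$ for the expectation given everything before the window.

\begin{lemma}\label{lwin}
Given $\F_{k-p-1}$, there is a function $\zeta\mapsto(\bx(\zeta),\bu(\zeta))$ whose value at $\zeta_k(\by_k)$ is $r_k$, and $\by_k$ has the density
\[
\by\ \mapsto\ \prod_{i=0}^p f\big(y^{(i)}-x^{(i)}(\zeta_k(\by))\big).
\]
\end{lemma}

\noindent\textbf{Proof:} The first claim is (A3). By induction, $\F_{j-1}$ is generated by $\omega$ and $(\eta_l)_{l<j}$. So $y_j$ has density $f(\cdot-x_j)$ given $\F_{j-1}$. Multiply these conditional densities for $j=k-p,\dots,k$. \hfill$\square$

\medskip
On a region where $\zeta_k$ is constant, the density is therefore that of an open-loop experiment. We will remove the noise separately in each such region, using only observations that fall inside it.

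\begin{lemma}\label{lreg}
The link \eqref{filter} is regular in every loop satisfying (A2)--(A4). For Gaussian noise and $\Delta\le1$, the conditional probability given $\F_{k-p-1}$ that time $k$ lacks margin $h$ is at most $Kh/\Delta$.
\end{lemma}

\noindent\textbf{Proof:} See Appendix.

\subsection{On the Powers of $x_k$ within a Cell}

Call an interval $C$ \emph{informative} if every finite signed measure $\mu$ on $[-L,L]$ satisfies
\begin{equation}\label{inf}
f*\mu=0\text{ a.e.\ on }C\quad\Longrightarrow\quad\int x^jF_C(x)\,\mu(dx)=0\quad(1\le j\le2n-1).
\end{equation}

\begin{lemma}\label{lhb}
If $C$ is informative, $0\le j\le 2n-1$ and $\varepsilon>0$, there is a bounded Borel function $g_j$ with
\begin{equation}\label{approx}
\sup_{|x|\le L}\Big|\int_Cg_j(y)f(y-x)\,dy-x^jF_C(x)\Big|\le\varepsilon .
\end{equation}
The interval $C=\R$ is informative for every $f$, and there \eqref{approx} can be achieved for every $j$. If $f$ is real analytic on $\R$, every interval of positive length is informative.
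\end{lemma}

\noindent\textbf{Proof:} The functions $x\mapsto\int_Cg(y)f(y-x)\,dy$, with $g$ bounded, form a space of continuous functions on $[-L,L]$. A measure $\mu$ annihilates this space exactly when $f*\mu=0$ a.e.\ on $C$. The Hahn--Banach theorem now gives \eqref{approx} for $j\ge1$, and we may take $g_0=1$.

If $f*\mu=0$ a.e.\ on $\R$, the Fourier transform of $\mu$ vanishes near the origin. This transform is entire, so $\mu=0$ and the space is dense. If $f$ is analytic, so is $f*\mu$, and vanishing on an interval forces vanishing on $\R$. \hfill$\square$

\medskip
All intervals are thus informative for Gaussian, logistic, Student and Cauchy noise. For Laplace noise, every quantizer with at least two cells has a cell that is not informative. To see this, choose a cell $C$ and points $x'\ne x''$ of $[-L,L]$ lying on the same side of it. The two shifted densities are proportional on $C$, so $\mu=\delta_{x'}/F_C(x')-\delta_{x''}/F_C(x'')$ violates \eqref{inf} at $j=1$.

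\subsection{Identification Algorithm}

\begin{thm}\label{t1}
Let $f$ be known. Consider all signals satisfying (A2)--(A4), whether or not they obey \eqref{sar}.
\begin{enumerate}[(a)]
\item If $f$ is real analytic and the link is regular, the matrix of Algorithm~1 below satisfies
\begin{equation}\label{slln}
\widehat\M_N-\M_N\to0\quad\text{a.s.}
\end{equation}
\item Let $f$ be any density and let the link be a quantizer. An estimator satisfying \eqref{slln} for all such signals exists if and only if every cell is informative. In that case Algorithm~1 provides one.
\end{enumerate}
If \eqref{sar}, (A1) and \eqref{slln} hold, then $d(\Theta(\widehat\M_N),\theta)\to0$ almost surely on the event $\liminf_N\lambda_2(\M_N)>0$.
\end{thm}

\noindent\textbf{Proof:} See Appendix.

\medskip
With the single cell $\R$, part (b) gives the conclusion of \cite[Theorem 1]{hld}.

To define the estimator, let $m$ be a positive integer. In case (a), let $\mathcal C_m$ consist of the intervals $[l/m,(l+1)/m)\subset[-m,m]$, $l\in\mathbb Z$. In case (b), let it consist of the cells that meet $[-m,m]$. A \emph{box} is a product of $p+1$ members of $\mathcal C_m$.

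Put $\varepsilon_m=m^{-1}|\mathcal C_m|^{-(p+1)}$. By Lemma~\ref{lhb}, choose $g_0,\dots,g_{2n-1}$ satisfying \eqref{approx} with $\varepsilon=\varepsilon_m$ on every $C\in\mathcal C_m$, and $g_{2n}$ satisfying it on $C=\R$. Let $\Gamma_m\ge1$ bound the absolute values of these functions.

\medskip\noindent\emph{Algorithm 1.}
\begin{enumerate}[Step 1.]
\item Take the largest $m\le N$ with $\Gamma_m^{p+1}\le N^{1/4}$, or $m=1$ if there is none.
\item Set $\chi_k=1$ if $\by_k$ lies in a box on which $\zeta_k$ is a.e.\ constant, and $\chi_k=0$ otherwise.
\item In $M_k$, replace each pure power $x_{k-i}^{2n}$ by $g_{2n}(y_{k-i})$. Every other entry has the form $U_k\prod_{i=0}^px_{k-i}^{j_i}$, with $U_k$ a monomial in $\bu_k$. Replace it by $\chi_kU_k\prod_{i=0}^pg_{j_i}(y_{k-i})$.
\item Average over $k$ to obtain $\widehat\M_N$, and return $\Theta(\widehat\M_N)$.
\end{enumerate}

\section{Estimating an Unknown Noise Variance}\label{s5}

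Algorithm~1 comes with no rate, and its weights are not explicit. Both defects disappear for Gaussian noise. In this section $\eta_k\sim\mathcal N(0,v_0)$, where $v_0$ is an unknown point of a known interval $[v_-,v_+]\subset(0,\infty)$.

\subsection{Masked Moments}

Fix $h\in(0,1]$ and $R>L$. A \emph{mask} is a smooth function $w_k:\R^{p+1}\to[0,1]$, chosen from the data before the window, with the following properties.
\begin{itemize}
\item[(W1)] It is supported in $[-R-2,R-2+4]^{p+1}$, and its derivatives of order $j\le2n$ are bounded by $K_wh^{-j}$ for a fixed $K_w$.
\item[(W2)] Near each point of its support, $\zeta_k$ is a.e.\ constant.
\item[(W3)] $w_k(\by_k)=1$ whenever time $k$ has margin $h$ and $\|\by_k\|_\infty\le R$.
\end{itemize}

Every link has a mask. Take the set of $\by$ with $\|\by\|_\infty\le R+1$ such that $\zeta_k$ is a.e.\ constant on the cube of radius $h/2$ about $\by$. Convolve its indicator with $h^{-p-1}\psi(\cdot/h)$, where $\psi$ is a fixed smooth density supported in $[-1/4,1/4]^{p+1}$.

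For \eqref{filter} no convolution is needed. Multiply a fixed smooth cutoff by $\prod_{i=1}^p\psi_0(e_{k-i})$, viewed as a function of the window. Here $\psi_0$ is a smooth step that vanishes within $h/2$ of $\Delta\mathbb Z$ and equals one at distance $h$ or more.

For a trial variance $v$, introduce the commuting operators
\[
X_i=y^{(i)}-v\,\frac{\partial}{\partial y^{(i)}},\qquad i=0,\dots,p.
\]
Substitute them for the outputs in $M$, and apply the result to the mask:
\[
\widehat M_k(v)=\big[M(X_0,\dots,X_p,\bu_k)\,w_k\big](\by_k),\qquad
\widehat\M_N(v)=\frac1N\sum_{k=1}^N\widehat M_k(v).
\]
The observed inputs $\bu_k$ are held constant under differentiation.

\begin{lemma}\label{lstein}
For $0<v\le v_0$, put $\tau=v_0-v$ and $s=\sqrt{\tau v/v_0}$. With $Z$ a standard Gaussian vector in $\R^{p+1}$, define
\[
\widetilde M_k(v)=E_Z\,M\Big(\bx_k+\frac{\tau}{v_0}\boldsymbol\eta_k+sZ,\ \bu_k\Big).
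\]
Then $E_k\widehat M_k(v)=E_k[w_k(\by_k)\widetilde M_k(v)]$. In particular, $E_k\widehat M_k(v_0)=E_k[w_k(\by_k)M_k]$.
\end{lemma}

\noindent\textbf{Proof:} See Appendix.

\medskip
At the true variance, all entries of $M_k$ receive the same nonnegative weight. The null vector $c(\theta)$ is therefore preserved.

\subsection{An Example of Construction of $\widehat M_k$}

Let $n=2$ and $n_a=n_c=1$. Suppose that, near $\by_k$, the mask is a function $w$ of $y^{(1)}$ alone. The entry $x_kx_{k-1}^2u_{k-1}$ is replaced by
\[
y_ku_{k-1}\big[(y_{k-1}^2-v)\,w(y_{k-1})-2v\,y_{k-1}w'(y_{k-1})+v^2w''(y_{k-1})\big].
\]
Where $w\equiv1$, this is the expression of \cite{hld}. The two new terms act near the thresholds of the link, and they cancel the bias caused by feedback.

\subsection{Identification Algorithm}

\noindent\emph{Algorithm 2.}
\begin{enumerate}[Step 1.]
\item In one pass over the data, compute the $2n+1$ coefficients of the matrix polynomial $\widehat\M_N(v)$.
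\item Let $\hat v$ be the smallest $v\in[v_-,v_+]$ with $\lambda_1(\widehat\M_N(v))\le0$, or $v_+$ if there is none.
\item Return $\hat v$ and $\hat\theta=\Theta(\widehat\M_N(\hat v))$.
\end{enumerate}

Only the times with margin $h$ need to be exciting. Let $\M_N^h$ be $1/N$ times the sum of $M_k$ over those times $k\le N$.

\begin{thm}\label{t2}
Let \eqref{sar} and Assumption~\ref{ass} hold with Gaussian noise. For every $\lambda>0$ there is an $R_0$ such that, for each $R\ge R_0$, some $K$ satisfies
\[
\Pr\Big\{\lambda_2(\M_N^h)\ge\lambda\ \text{ and }\ d(\hat\theta,\theta)+|\hat v-v_0|>Kh^{-2n}\sqrt{\tfrac{\log(2/\delta)}{N}}\Big\}\le\delta
\]
for all $N\ge1$, $\delta\in(0,1)$, $h\in(0,1]$, all links and all feedback rules. The constants depend only on $n,n_a,n_c,B,L,v_\pm,\lambda$ and, in the case of $K$, on $R$ and $K_w$.
\end{thm}

\begin{cor}\label{c1}
For the link \eqref{filter} with $\Delta\le1$, take $h=\kappa\Delta$ with $\kappa$ small enough. Then Theorem~\ref{t2} holds with $\M_N$ in place of $\M_N^h$ and $\Delta^{-2n}$ in place of $h^{-2n}$. The constants may also depend on $G$.
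\end{cor}

\noindent\textbf{Proofs:} See Appendix.

\medskip
The corollary asks for the same excitation as the noise-free method. The factor $N^{-1/2}$ cannot be improved even in open loop with known switching, because the model contains Gaussian linear regression on bounded inputs.

\section{Limits of Closed-Loop Identification}\label{s6}

The necessity in Theorem~\ref{t1}(b) concerns general bounded signals. The next result shows that obstructions also occur among persistently excited SAR systems, even with an input fixed in advance.

\begin{thm}\label{t3}
Let $n\ge4$, $n_a=n_c=1$, $B\ge2n$ and $L>0$. There are two systems with $d(\theta^0,\theta^1)\ge1$ that, in each case below, can be run in loops satisfying Assumption~\ref{ass}. The two loops have the same deterministic input, and for some $\lambda>0$ both satisfy
\begin{equation}\label{pe}
\Pr\{\lambda_2(\M_N)<\lambda\}\le Ke^{-\kappa N}.
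\end{equation}
\begin{enumerate}[(a)]
\item For any density $f$ and the exact link, the data have the same law in the two loops.
\item The same holds for Laplace noise and the link $z_k=\mathbf 1\{y_k>0\}$.
\item Let the noise be Gaussian with known variance, and let $z_k=\lfloor y_k/(4h)\rfloor$ with $h\le1$. Then \eqref{pe} also holds for $\M_N^h$, with $\lambda,K,\kappa$ independent of $h$. If $N\le\kappa h^{-(4n-10)}$, every estimator has error at least $1/2$ with probability at least $1/4$ in one of the two loops.
\end{enumerate}
\end{thm}

\noindent\textbf{Proof:} See Appendix.

\medskip
By Theorem~\ref{t2}, $Kh^{-4n}$ samples suffice for any fixed accuracy and confidence. By part (c), the exponent $4n$ cannot be lowered by more than $10$, already for first-order systems.

\section{Conclusion and Future Work}\label{s7}

The moment approach to SAR identification survives arbitrary unknown feedback on the input and on the switching, provided that the link has finite resolution and its cells are informative for the noise. For Gaussian noise the parametric rate survives too.

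Several questions remain open. We have not determined the exact exponent of $h$, nor the best rate for non-Gaussian analytic noise. We have assumed known orders, and a known noise density outside the Gaussian family. Finally, the switching in Theorem~\ref{t3}(a) reacts to the noise, so that result does not settle the case of a known analog controller with exogenous switching.

\appendix
\section*{Appendix}

We use one concentration bound throughout. If $D_k$ is $\F_k$-measurable and $|D_k|\le A$, then with probability at least $1-\delta$
\begin{equation}\label{az}
\Big|\frac1N\sum_{k=1}^N(D_k-E_kD_k)\Big|\le KA\sqrt{\frac{\log(2/\delta)}N}.
\end{equation}
This is the Azuma--Hoeffding inequality applied to each residue class of $k$ modulo $p+1$, along which the summands are martingale differences. A union bound over a fixed number of sequences changes only $K$.

\subsection*{Proof of Lemma~\ref{lfac}}

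By compactness, the norm of a product of $n$ linear forms is at least $\kappa$ times the product of their norms. Write $\ell_i=x-\theta_i^T\varphi$, so that $\|\ell_i\|\ge1$.

We first show that the subsystems are separated. Fix $i\ne j$ and put $H=\prod_{l\ne j}\ell_l$. If $\sigma(k)\ne j$, then $H(r_k)=0$. If $\sigma(k)=j$, then $\ell_i(r_k)=(\theta_j-\theta_i)^T\varphi_k$. Thus $|H(r_k)|\le K\|\theta_i-\theta_j\|$ for all $k$. The forms $\ell H$, with $\ell$ linear, make up a space of dimension at least two, and $\|\ell H\|\ge\kappa\|\ell\|$. The Courant--Fischer theorem gives $\lambda\le K\|\theta_i-\theta_j\|^2$. So the subsystems are at mutual distance at least some $\kappa_0>0$.

Put $\varepsilon=\|\hat S-S\|$, $\hat\theta=\Theta(\hat S)$, and normalize $\|\hat c\|=1$. Since $\lambda_1(S)=0$, Weyl's inequality gives $|\lambda_1(\hat S)|\le\varepsilon$, whence $\|S\hat c\|\le2\varepsilon$. The sine of the angle between $\hat c$ and $c(\theta)$ is therefore at most $2\varepsilon/\lambda$. By the definition of $\Theta$, we get $\|P_{\hat\theta}-\alpha P_\theta\|\le K\varepsilon$ for some real $\alpha$. Substituting $x=\theta_i^T\varphi$ annihilates $P_\theta$ and yields
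\begin{equation}\label{prod}
\prod_{j=1}^n\|\theta_i-\hat\theta_j\|\le K\varepsilon\qquad(1\le i\le n).
\end{equation}
If $\varepsilon$ is below a fixed constant, each $\theta_i$ has some $\hat\theta_j$ within $\kappa_0/3$. This matching is a bijection, and the other factors in \eqref{prod} are at least $2\kappa_0/3$. Hence $d(\hat\theta,\theta)\le K\varepsilon$. For larger $\varepsilon$, use $d\le2B$. \hfill$\square$

\subsection*{Proof of Lemma~\ref{lreg}}

Changing each coordinate of the window by at most $h$ moves each of $e_{k-p},\dots,e_{k-1}$ by at most $h'=(1+pG)h$. So time $k$ has margin $h$ unless one of these lies within $h'$ of $\Delta\mathbb Z$. Given $\F_{j-1}$, the variable $e_j$ equals $\eta_j$ plus a constant. The conditional probability of lacking the margin is thus at most
\[
p\,\sup_a\Pr\{\operatorname{dist}(a+\eta_1,\Delta\mathbb Z)\le h'\}.
\]
This tends to zero with $h$, because $\eta_1$ modulo $\Delta$ has a density. Regularity follows from \eqref{az} with $\delta=N^{-2}$ and the Borel--Cantelli lemma. For Gaussian noise, unimodality bounds that density by $\max f+1/\Delta\le K/\Delta$. \hfill$\square$

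\subsection*{Proof of Theorem~\ref{t1}}

\emph{Part (a), and sufficiency in (b).} Each fixed $m$ is eventually admissible in Step~1, so the chosen value $m_N$ tends to infinity. Fix an entry of the matrix. According to its type, put
\[
D_k=g_{2n}(y_{k-i})-x_{k-i}^{2n}\qquad\text{or}\qquad
D_k=\chi_kU_k\Big(\prod_ig_{j_i}(y_{k-i})-\prod_ix_{k-i}^{j_i}\Big).
\]
In the first case, conditioning on $\F_{k-i-1}$ and using \eqref{approx} gives $|E_kD_k|\le1/m_N$.

In the second case all $j_i\le2n-1$. Condition on $\F_{k-p-1}$, and take a box $C_0\times\dots\times C_p$ on which $\zeta_k$ is a.e.\ constant. By Lemma~\ref{lwin}, the regressor is a.e.\ constant there too, and the box contributes
\[
U\Big(\prod_i\int_{C_i}g_{j_i}(y)f(y-x^{(i)})\,dy-\prod_i(x^{(i)})^{j_i}F_{C_i}(x^{(i)})\Big)
\]
to $E_kD_k$, where $U$ is the value of $U_k$ on the box. By \eqref{approx}, this is at most $K\varepsilon_{m_N}$ in absolute value. Summing over at most $|\mathcal C_{m_N}|^{p+1}$ boxes gives $|E_kD_k|\le K/m_N$.

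In both cases $|D_k|\le KN^{1/4}$ for large $N$. Apply \eqref{az} for each $N$ with $\delta=N^{-2}$. By the Borel--Cantelli lemma, $\frac1N\sum_kD_k\to0$ almost surely.

Since $M_k$ is bounded, it remains to show that $\frac1N\sum_k(1-\chi_k)\to0$. Fix $A>0$ and $h>0$. For large $N$, the equality $\chi_k=0$ implies that $\|\boldsymbol\eta_k\|_\infty>A$ or, in case (a) only, that time $k$ lacks margin $h$. Indeed, in case (b) the messages are constant on every box. Almost surely, the first event has upper frequency at most $(p+1)\Pr\{|\eta_1|>A\}$. Let $A\to\infty$ and $h\to0$ along sequences, and use regularity. This proves \eqref{slln}.

\emph{Necessity in (b).} Suppose that \eqref{inf} fails for a cell $C$, a measure $\mu$ and an exponent $j$. Scale $\mu$ so that $|\mu|$ is a probability measure. Write $\mu=\mu_+-\mu_-$, where $\mu_\pm$ are the restrictions of $|\mu|$ to disjoint sets $A_\pm$.

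Define two loops, labelled $+$ and $-$, with zero input and zero output at negative times. In both, the $x_{2l}$ are independent with law $|\mu|$, and
\[
x_{2l+1}=L\cdot\mathbf 1\{y_{2l}\in C,\ x_{2l}\in A_\pm\}.
\]
They satisfy (A2)--(A4). On the event $x_{2l+1}=L$, the variable $y_{2l}$ has subprobability density $\mathbf 1_C\,(f*\mu_\pm)$, which is the same in both loops. Its full density $f*|\mu|$ is also the same. Hence $(y_{2l},x_{2l+1})$ has the same law in both loops. The blocks are independent, so the same is true of the whole data sequence.

Consider the entry $x_k^{2n-j}x_{k-1}^j$. For even $k$, its mean is the same in both loops. For odd $k$, its mean is $L^{2n-j}\int x^jF_C\,d\mu_\pm$, because $j<2n$, and these two numbers differ. By the strong law, this entry of $\M_N$ has different deterministic limits in the two loops. No function of the data can converge to both.

The last assertion of the theorem follows from Lemma~\ref{lfac} with $\beta_k=1$. \hfill$\square$

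\subsection*{Proof of Lemma~\ref{lstein}}

Condition on $\F_{k-p-1}$, and let $\phi_v$ be the density of $\mathcal N(0,vI_{p+1})$. The points near which $\zeta_k$ is a.e.\ constant form an open set, and $\zeta_k$ is a.e.\ constant on each of its connected components. By (W1) and (W2), $w_k$ is a finite sum of smooth functions $w$, each compactly supported in one component. By Lemma~\ref{lwin}, a.e.\ on that component the regressor is a fixed vector $(\bx,\bu)$ and the density of the window is $\phi_{v_0}(\by-\bx)$. The operators $X_i$ do not enlarge supports, so we may treat each $w$ separately.

For any $\bx'$, integration by parts gives
\[
\int(X_iw)(\by)\,\phi_v(\by-\bx')\,d\by=x'^{(i)}\int w(\by)\,\phi_v(\by-\bx')\,d\by .
\]
Iterating, we obtain for every polynomial $\Pi$
\[
\int(\Pi(X)w)(\by)\,\phi_v(\by-\bx')\,d\by=\Pi(\bx')\int w(\by)\,\phi_v(\by-\bx')\,d\by .
\]
This settles $v=v_0$. For $v<v_0$, integrate both sides against $\phi_\tau(\bx'-\bx)\,d\bx'$ and use
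\[
\phi_v(\by-\bx')\,\phi_\tau(\bx'-\bx)=\phi_{v_0}(\by-\bx)\,\phi_{s^2}\Big(\bx'-\bx-\frac{\tau}{v_0}(\by-\bx)\Big).
\]
The result is
\[
\int(\Pi(X)w)\,\phi_{v_0}(\by-\bx)\,d\by
=\int w(\by)\,E_Z\Pi\Big(\bx+\frac{\tau}{v_0}(\by-\bx)+sZ\Big)\phi_{v_0}(\by-\bx)\,d\by .
\]
Take for $\Pi$ each entry of $M(\cdot,\bu)$, and sum over the components. \hfill$\square$

\subsection*{Proof of Theorem~\ref{t2}}

\emph{Step 1: concentration.} Put $\beta_k=w_k(\by_k)$ and $S(v)=\frac1N\sum_k\beta_k\widetilde M_k(v)$. Odd moments of $Z$ vanish, so $\widetilde M_k(v)$ is a polynomial in $v$ of degree at most $2n$. We use this polynomial for all real $v$.

If $\beta_k\ne0$, then $\|\boldsymbol\eta_k\|_\infty\le R+2+L$. So the coefficients of $\beta_k\widetilde M_k$, and those of $S$, are bounded by $K$, uniformly in $h$. By (W1), the coefficients of $\widehat M_k$ are bounded by $Kh^{-2n}$. By Lemma~\ref{lstein}, $E_k$ annihilates every coefficient of $\widehat M_k-\beta_k\widetilde M_k$.

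Let $K_0$ bound $\|M_k\|$, and choose $R_0>L$ with
\[
K_0(p+1)\Pr\{|\mathcal N(0,v_+)|>R_0-L\}\le\lambda/4 .
\]
Set $\varepsilon=K_1h^{-2n}\sqrt{\log(2/\delta)/N}$ with $K_1$ large. By \eqref{az}, with probability at least $1-\delta$,
\begin{equation}\label{good}
\sup_{v\in[v_-,v_+]}\|\widehat\M_N(v)-S(v)\|\le\varepsilon,\qquad
\frac{K_0}N\#\{k\le N:\|\by_k\|_\infty>R\}\le\frac\lambda4+\varepsilon .
\end{equation}

The rest of the argument is deterministic. Assume \eqref{good} and $\lambda_2(\M_N^h)\ge\lambda$. We may suppose that $\varepsilon$ is below any fixed constant, since the error never exceeds $2B+v_+$. By (W3) and Weyl's inequality, the matrix $S(v_0)=\frac1N\sum_k\beta_kM_k$ then satisfies $\lambda_2(S(v_0))\ge\lambda/2$. Its null space is spanned by $\bar c=c(\theta)/\|c(\theta)\|$.

\emph{Step 2: positivity below $v_0$.} For a coefficient vector $c$, write $P^c=c^T\nu_n$. Let $\partial_0$ be the derivative in the first coordinate, which is the current output. Put
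\[
T_0(c)=\frac1N\sum_k\beta_kP^c(r_k)^2,\qquad T_1(c)=\frac1N\sum_k\beta_k\big(\partial_0P^c(r_k)\big)^2 .
\]
We claim that
\begin{equation}\label{coerc}
T_0(c)+T_1(c)\ge\kappa\qquad(\|c\|=1).
\end{equation}
Let $c'$ be the coefficient vector of the form $x^{(1)}\partial_0P^{\bar c}$, which has degree $n$. The coefficient of $(x^{(0)})^n$ is at least $\kappa$ in $\bar c$ and is zero in $c'$. Moreover $\|c'\|\ge\kappa$. For every real $\alpha$ we thus have $\|c'-\alpha\bar c\|\ge\max(\kappa|\alpha|,\kappa-|\alpha|)$, which is bounded away from zero. It follows that $L^2T_1(\bar c)\ge T_0(c')\ge\kappa$.

Now write a unit vector as $c=\alpha\bar c+c_\perp$ with $c_\perp\perp\bar c$. Then
\[
T_0(c)\ge\tfrac\lambda2\|c_\perp\|^2,\qquad \sqrt{T_1(c)}\ge\kappa|\alpha|-K\|c_\perp\|.
\]
The second bound gives \eqref{coerc} when $\|c_\perp\|$ is below a small constant, and the first gives it otherwise.

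By compactness, all polynomials $q$ of degree at most $n$ and all shifts $a$ in a fixed ball satisfy
\[
E_Z\,q(a+Z)^2\ge\kappa\big(q(0)^2+(\partial_0q(0))^2\big).
\]
Let $v\in[v_-/2,v_0)$ and $\beta_k\ne0$. Apply this inequality to $q(\cdot)=P^c(\bx_k+s\,\cdot\,,\bu_k)$ and $a=\tau\boldsymbol\eta_k/(v_0s)$. Here $\|a\|=\sqrt{\tau/(vv_0)}\,\|\boldsymbol\eta_k\|\le K$ and $s^2\ge\kappa\tau$. Summing over $k$ gives $c^TS(v)c\ge\kappa(T_0(c)+\tau T_1(c))$. Since $\tau\le v_+$, \eqref{coerc} yields
\begin{equation}\label{left}
\lambda_1(S(v))\ge\kappa(v_0-v)\qquad(v_-/2\le v\le v_0).
\end{equation}

\emph{Step 3: negativity above $v_0$.} The polynomial $\bar c^TS(v)\bar c$ has bounded coefficients and vanishes at $v_0$. By \eqref{left}, its derivative there is at most $-\kappa$. Taylor's formula gives a constant $\kappa_1>0$ with
\begin{equation}\label{right}
\lambda_1(S(v))\le-\kappa(v-v_0)\qquad(v_0\le v\le v_0+\kappa_1).
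\end{equation}

\emph{Step 4: conclusion.} Take a common $\kappa$ in \eqref{left} and \eqref{right}. By \eqref{good} and \eqref{left}, $\widehat\M_N(v)$ is positive definite for $v_-\le v<v_0-\varepsilon/\kappa$. By \eqref{good} and \eqref{right}, its smallest eigenvalue is nonpositive at $v_0+\varepsilon/\kappa$, unless that point exceeds $v_+$. In either case $|\hat v-v_0|\le\varepsilon/\kappa$. Therefore $\|\widehat\M_N(\hat v)-S(v_0)\|\le K\varepsilon$, and Lemma~\ref{lfac} completes the proof. \hfill$\square$

\subsection*{Proof of Corollary~\ref{c1}}

By Lemma~\ref{lreg} and \eqref{az}, with probability at least $1-\delta/2$,
\[
\|\M_N-\M_N^h\|\le Kh/\Delta+K\sqrt{\log(2/\delta)/N}.
\]
Choose $h/\Delta$ so that the first term is at most $\lambda/4$. If the second term exceeds $\lambda/4$, the asserted bound is trivial for a large enough constant. Otherwise $\lambda_2(\M_N)\ge\lambda$ implies $\lambda_2(\M_N^h)\ge\lambda/2$. Apply Theorem~\ref{t2} with $\lambda/2$ and $\delta/2$. \hfill$\square$

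\subsection*{Proof of Theorem~\ref{t3}}

\emph{The systems.} Let $t=2n-5$, an odd integer that is at least $3$. Consider the subsystems
\[
\mathsf R:\ x_k=u_{k-1},\qquad \mathsf A_c:\ x_k=x_{k-1}+c\,u_{k-1}.
\]
System $0$ consists of $\mathsf R$, $\mathsf A_1$ and $\mathsf A_0,\mathsf A_2,\dots,\mathsf A_{t-1}$. System $1$ consists of $\mathsf R$, $\mathsf A_0$ and $\mathsf A_1,\mathsf A_3,\dots,\mathsf A_t$. Each has $n$ subsystems. The subsystem $\mathsf A_t$ is at distance at least one from every member of system $0$.

\emph{The loops.} Fix $0<\gamma\le L/(3n)$. Divide time, starting at $0$, into cycles with steps $0,\dots,t+1$. From cycle to cycle, a level $\xi$ runs periodically through $1,\dots,n+1$. In each cycle draw hidden fair bits $b\in\{0,1\}^t$, and let $|b|$ be their sum. System $i\in\{0,1\}$ runs as follows, with indices local to the cycle.
\begin{itemize}
\item Step $0$ uses $\mathsf R$ with input $\gamma\xi$, so that $x_0=\gamma\xi$.
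\item Step $j\in\{1,\dots,t\}$ uses $\mathsf A_{b_j}$ with input $\gamma$. Its output is $x_j^b=\gamma(\xi+b_1+\dots+b_j)$.
\item Step $t+1$ has input $-\gamma$. If $|b|\equiv i\pmod 2$, then with probability $\pi_b\le1/2$ it uses $\mathsf A_{|b|}$, giving $x_{t+1}=\gamma\xi$. Call this a \emph{hit}. In all other cases it uses $\mathsf R$, giving $x_{t+1}=-\gamma$.
\end{itemize}
The probability $\pi_b$ will be a function of the messages from steps $1,\dots,t$. All signals are bounded by $L$, Assumption~\ref{ass} holds, and the cycles are independent.

Let $y=(y_1,\dots,y_t)$ and $f_b(y)=\prod_jf(y_j-x_j^b)$. The data of a cycle are obtained from $y$, the hit indicator and independent noise, by the same rule in both systems. In system $i$, the subprobability density of $y$ on the event of a hit is
\[
q_i(y)=2^{-t}\sum_{|b|\equiv i\ (\mathrm{mod}\ 2)}\pi_b(y)f_b(y).
\]
On the complementary event it is $q-q_i$, where $q=2^{-t}\sum_bf_b$. Note that $q_0+q_1\le q/2$. Define
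\[
\pi_b^*(y)=\frac{\min_{b'}f_{b'}(y)}{2f_b(y)},
\]
with value zero where $f_b=0$.

\emph{Part (a).} Take $\pi_b=\pi_b^*$. Then $\pi_bf_b$ does not depend on $b$, so $q_0=q_1$ and the data have the same law. Translation is continuous in $L^1$, so $\int\min_{b'}f_{b'}>0$ if $\gamma$ is small enough. We choose such a $\gamma$.

\emph{Part (b).} All $x_j^b$ are positive. For Laplace noise, $\pi_b^*$ is therefore a positive constant on the set where all $y_j\le0$. Let $\pi_b$ equal this constant on that set, and zero elsewhere. It depends only on the messages, and again $q_0=q_1$.

\emph{Part (c).} Let $\bar y_j$ be the midpoint of the cell containing $y_j$, and take $\pi_b(y)=\pi_b^*(\bar y)$. Expanding the Gaussian ratio $f_b(y)/f_b(\bar y)$ gives
\[
\pi_b(y)f_b(y)=W(y)\prod_{l=1}^te^{b_l\alpha_l},\qquad
\alpha_l=\frac{\gamma}{v_0}\sum_{j=l}^t(y_j-\bar y_j),
\]
where $W$ does not depend on $b$ and $|\alpha_l|\le2\gamma th/v_0$. Summing over $b$ with and without the sign $(-1)^{|b|}$ yields
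\[
\frac{|q_0-q_1|}{q_0+q_1}=\prod_{l=1}^t\frac{|1-e^{\alpha_l}|}{1+e^{\alpha_l}}
=\prod_{l=1}^t\tanh\frac{|\alpha_l|}2\le\rho,\qquad\rho=\Big(\frac{\gamma th}{v_0}\Big)^t.
\]
The squared Hellinger distance between the two laws of one cycle, taken without the factor $1/2$, is then at most
\[
\int\frac{(q_0-q_1)^2}{q_0+q_1}+\int\frac{(q_0-q_1)^2}{2q-q_0-q_1}\le2\rho^2\int(q_0+q_1)\le\rho^2 .
\]
The data up to time $N$ involve at most $N$ independent cycles, so their laws are within total variation distance $\sqrt N\rho$. This is at most $1/2$ when $N\le1/(4\rho^2)=\kappa h^{-(4n-10)}$. The events $\{d(\hat\theta,\theta^i)<1/2\}$, $i=0,1$, are disjoint. Hence the two error probabilities sum to at least $1/2$.

\emph{Excitation.} For each subsystem and each level $\xi$, single out the regressor for which $(x_{k-1},u_{k-1})/\gamma$ equals
\begin{itemize}
\item $(\xi,1)$ for $\mathsf A_0$ and $\mathsf A_1$, at step $1$;
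\item $(\xi+c,-1)$ for any other $\mathsf A_c$, at a hit with $|b|=c$;
\item $(\xi,-1)$ for $\mathsf R$, at step $t+1$ with $b=0$ and no hit.
\end{itemize}
This gives $n+1$ pairwise non-parallel vectors in the plane of each subsystem. A form of degree $n$ that vanishes at all of them vanishes on the $n$ planes, and is thus a multiple of $P_{\theta^i}$. So the sum of $M(r)$ over these regressors has $\lambda_2>0$.

In a cycle of the appropriate level, each of these regressors occurs with probability at least $\kappa$. In case (c) it also occurs with margin $h$ with probability at least $\kappa$, uniformly in $h\le1$. Indeed, the middle halves of the cells contained in $[0,4]$ have total length $2h\lfloor1/h\rfloor\ge1$. For each $b$, all of $y_0,\dots,y_t$ fall in this set with probability at least $\kappa$. On that event, steps $1$ and $t+1$ have margin $h$, and $\kappa\le\pi_b\le1/2$.

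By Hoeffding's inequality over the independent cycles, all the chosen regressors occur at least $\kappa N$ times, except with probability $Ke^{-\kappa N}$. In case (c) this count includes only occurrences with margin $h$. This proves \eqref{pe} and its version for $\M_N^h$. \hfill$\square$

\end{document}
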